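# RASP: Near-Optimal Adaptive Sampling for Spectral Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral risk weights $n$ losses according to their ranks. We ask how many individual loss and gradient queries are needed to minimize it, without smoothing, when the algorithm may adapt its sampling. For smooth convex losses and a strongly convex regularizer with condition number $\kappa$, we propose RASP, which converges linearly with $\widetilde O(Q_\sigma\log(1/\epsilon))$ queries. Here $Q_\sigma$ is an explicit function of the largest and the smallest weights. For every spectrum, we prove that $Q_\sigma$ is optimal up to logarithms in two regimes: among all randomized algorithms when $\kappa\ge n^2$, and among algorithms that reschedule a sample only upon visiting it when $\kappa\le n$. The main idea is to visit samples of *small* weight more often. This provably saves a polynomial factor over every sampling order fixed in advance. For example, extremiles of order at most two become as easy as the empirical risk.

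## 1 Introduction

The cost of empirical risk minimization is well understood. With $n$ smooth convex losses and condition number $\kappa$, it is $\widetilde\Theta(n+\sqrt{n\kappa})$ gradient queries [1, 11, 17]. When large losses matter more than small ones, the average is replaced by a spectral risk
$$R_\sigma(w)=\sum_{i=1}^n\sigma_i\ell_{[i]}(w),$$
where $\ell_{[1]}\le\dots\le\ell_{[n]}$ are the sorted losses and the weights $0\le\sigma_1\le\dots\le\sigma_n$ sum to one. Examples include the conditional value at risk (CVaR), the exponential spectral risk measure (ESRM) and the extremiles.

Ge and Jiang [8] asked for a stochastic method that provably minimizes $R_\sigma$ itself rather than a smoothed version. Their algorithm SOREL has a rate of $\widetilde O(1/\sqrt\epsilon)$, which is the same for every $\sigma$. This leaves open how much harder a given spectral risk really is than the average, and how its samples should be drawn.

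Our answer uses two sequences. Let $\alpha_j$ be the mean of the $j$ largest weights, with $\alpha_j=1/n$ for $j>n$, and let $\beta_N$ be the mean of the $N$ smallest. With the convention $1/0=\infty$, define
$$T_0=\max\{T\in\mathbb N:\ T=1\text{ or }T^2\le\kappa\alpha_T\},\qquad T_{j,N}=\min\Big\{(\kappa j\alpha_j)^{1/3},\ \frac Nj,\ \frac{\alpha_j}{\beta_N}\Big\},$$
$$Q_\sigma=\max\Big\{nT_0,\ \max_{j,N\in[n]}N\,T_{j,N}\Big\}.\tag{1}$$

**Table 1.** The order of $Q_\sigma$ (see Appendix B), and the class within which we prove it optimal up to logarithms. Queue algorithms are defined in Section 5.

| Spectral risk | $Q_\sigma$ | Optimal among |
|---|---|---|
| Any $\sigma$, $\kappa\le n$ | formula (1) | queue algorithms |
| Any $\sigma$, $\kappa\ge n^2$ | $nT_0$ | all algorithms |
| ESRM; extremile of order $s\le2$ | $n+\sqrt{n\kappa}$ | all algorithms |
| Extremile of order $s>2$ | $n\kappa^{\frac{s-2}{4s-3}}+\sqrt{n\kappa}$ | queue algorithms, if $s\le3$ or $\kappa\le n$ |
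| CVaR at a fixed level | $n\kappa^{1/4}+\sqrt{n\kappa}$ | queue algorithms, if $\kappa\le n^{4/3}$ |
| Average top-$k$, $k\le\kappa^{1/3}$ | $n\kappa^{1/3}+\sqrt{n\kappa}$ | all algorithms |

**Our Contributions.** We introduce **R**ank-**A**daptive **S**ampling for s**P**ectral risks (RASP). i) For all $\sigma$, $n$ and $\kappa$, RASP needs $\widetilde O(Q_\sigma\log(1/\epsilon))$ queries. It requires no Lipschitz bound on the losses and no assumption about ties. ii) We prove the matching lower bounds in Table 1. The second term of (1) requires a new hard instance, which shows that the *smallest* weights govern the cost along with the largest. iii) We show that adaptive sampling is necessary. For the extremile of order two and $\kappa\le n$, RASP uses $\widetilde O(n)$ queries, while every order fixed in advance needs $\widetilde\Omega(n\kappa^{1/5})$.

## 2 Related work

**Stochastic Methods for Spectral Risks.** Minibatch subgradients are biased [12]. LSVRG, Prospect and DRAGO [13, 14, 15] converge linearly once a strongly concave penalty is added, but their guarantees degenerate as the penalty vanishes. SOREL [8] needs no penalty. Its stated cost is $\widetilde O(nG/(\mu\sqrt\epsilon)+\kappa)$ for $G$-Lipschitz losses. All of these methods choose indices independently of the data. Adaptive samplers for CVaR [2, 7] concentrate on the samples with large losses.

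**Oracle Complexity.** Full-batch methods that solve a linearized minimax problem at each step use $\widetilde O(n\sqrt\kappa\log(1/\epsilon))$ queries [10]. This is the best published linear rate for a general spectrum that we know of. By comparison, $Q_\sigma\le n\kappa^{1/3}+\sqrt{n\kappa}$ always holds. Without strong convexity, ball acceleration gives $\widetilde O(n\epsilon^{-2/3}+\epsilon^{-2})$ for CVaR [4] and $\widetilde O(n\epsilon^{-1/3}+\epsilon^{-2})$ for the maximum of smooth losses [6]. Lower bounds are known for the average [17] and for the maximum [5]. Our bound $nT_0$ interpolates between their constructions.

**Techniques We Build On.** Our anchor points and gradient correction come from the randomized primal-dual method of Lan and Zhou [11]. The joint minimax step is that of Lan and Zhang [10], which goes back to Nesterov's gradient mapping. The cubic scaling in (1) is that of ball acceleration [5, 6], and damping toward past iterates also appears in [15]. In the lower bounds, we smooth by infimal convolution as in [9], and we hide future pieces in the spirit of the wall function of [3].

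## 3 Algorithm

For $n\ge2$, we consider
$$\min_w\ F(w):=R_\sigma(w)+g(w)=\max_{\lambda\in\Pi_\sigma}\sum_i\lambda_i\ell_i(w)+g(w),\tag{2}$$
where $\Pi_\sigma$ is the convex hull of the permutations of $\sigma$.

**Assumption 1.** Each $\ell_i:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth. The regularizer $g$ is known, proper, closed and $\mu$-strongly convex, and $\kappa=L/\mu\ge1$.

A *query* $(i,w)$ returns $\ell_i(w)$ and $\nabla\ell_i(w)$. We fix a saddle point $(w^\star,\lambda^\star)$ of (2) and write $\Lambda=\ln(3n\kappa)$. Throughout, $C$ is a sufficiently large absolute constant.

### 3.1 Challenges of Sampling for Spectral Risks

**Errors Carry Unknown Weights.** We store a lower model of each loss and solve the minimax problem on these models. The model error of sample $i$ then enters the analysis with weight $\lambda_i^\star$. Variance reduction, however, cancels an error only in proportion to the weight that the sample has actually been receiving.

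**Visiting Light Samples More Often.** Suppose sample $i$ has accumulated weight $A_i$ and is visited at rate $r_i$. An enlarged gradient correction cancels its error up to a weight of order $r_iA_i$. The dangerous samples are therefore those with small $A_i$. The set $\Pi_\sigma$ limits how many there can be. We sort the $A_i$ increasingly and use rates inversely proportional to rank, at only logarithmic extra cost.

**Stabilizing Every Time Scale.** A multiplicative weight $W_i$ tracks the part of $\lambda_i^\star$ that is still uncovered. This works only if each error is small. For each rate we therefore keep a reference point close to the iterate, and we keep the models accurate there. The uncovered weight then costs about $\kappa/r_i^3$ per unit.

### 3.2 The RASP Algorithm

There are $K=\lfloor\log_2n\rfloor+1$ *levels*. Level $k$ holds the samples whose rank lies in $[2^{k-1},2^k)$. Set
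$$N_k=\lceil2^{k-2}\rceil,\quad\tau_k=\frac{Q_\sigma}{N_k},\quad r_k=C\Lambda\tau_k,\quad\bar\mu=\frac{\mu}{K+1},\quad\bar\kappa=\frac{12L}{\bar\mu},\quad\bar A=\frac{r_K}{\bar\kappa},$$
and let $1/h=\lceil n(r_1+3\bar\kappa)\rceil$. RASP runs in stages. A stage has a scale $\omega>0$ and uses
$$b_k=\frac{\bar\kappa\omega}{r_k^2},\qquad\nu_k=\frac{32b_k}{r_k},\qquad\delta_k^2=\frac{\omega}{\bar\mu r_k}.$$
Level $k$ has a reference point $u_k$. For a sample $i$, the symbols $r_i,b_i,\nu_i,\delta_i,u_i$ refer to its level.

Sample $i$ has an anchor $x_i$, a weight $W_i$, an accumulated weight $A_i$, and the value $A_i^{\rm old}$ from the previous stage. These determine
$$\theta_i=\min\{1/r_i,\ (\bar\kappa W_i)^{-1/2}\},\qquad\rho_i=A_i^{\rm old}/16+A_i+4\theta_iW_i,$$
$$f_i(w)=\theta_i^{-1}\big[\ell_i(x_i+\theta_i(w-x_i))-(1-\theta_i)\ell_i(x_i)\big].$$
The function $f_i$ is convex and $\theta_iL$-smooth. It lies below $\ell_i$ and has the same tangent at $x_i$. The *model* $P_i$ is the maximum of the tangents of $f_i$ at $x_i$ and at $u_i$. Building it takes two queries.

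Finally, with $\chi(s)=\min\{1,(2-4s)_+\}$, define the concave bonus
$$B_i(\lambda)=\int_0^\lambda\Big[b_i\,\chi(s/W_i)+\frac{\gamma\omega}{64}\,\chi(s/a)\Big]ds.$$
The numbers $a>0$ and $\gamma\ge0$ depend only on $\sigma$ and $\kappa$, and are given in Lemma 3.

**Algorithm 1: one stage of RASP.** The input is $v$, $(x_i)$, $(A_i^{\rm old})$ and $\omega$.

1. Assign levels by sorting $A_i^{\rm old}$ increasingly. Set $u_k=v$, $A_i=0$ and $W_i=1/(n\bar\kappa)$, and build all models. Draw $J$ uniformly from $\{32/h+1,\dots,64/h\}$. Repeat Lines 2–4 for $t=1,\dots,J$.

2. *Refresh.* While $\|v-u_k\|>\delta_k$ for some $k$, replace both $v$ and $u_k$ by their midpoint and rebuild the models of level $k$.

3. *Minimax step.* Compute a saddle point $(\tilde v,\lambda)$ of
$$\min_w\max_{\lambda\in\Pi_\sigma}\ \sum_i\big[\lambda_iP_i(w)+B_i(\lambda_i)\big]+g(w)+\frac{\bar\mu}{2h}\|w-v\|^2,$$
and $p_i\in\partial P_i(\tilde v)$ with $\frac{\bar\mu}h(v-\tilde v)-\sum_i\lambda_ip_i\in\partial g(\tilde v)$. Set $v=\tilde v$. If $t=J$, return $v$, $(x_i)$ and $(A_i)$.

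4. *Sampling step.* Select at most one sample, taking $i$ with probability $h/\theta_i$. If $i$ is selected, compute
$$x_i'=x_i+\theta_i(\tilde v-x_i),\qquad e_i=\min\{f_i(\tilde v)-P_i(\tilde v),\ b_i/2\},$$
$$A_i'=\min\{\bar A,\ A_i+\theta_i\lambda_i/2\},\qquad W_i'=W_i\exp\big(\theta_i[e_i-b_i\chi(\lambda_i/W_i)]/\nu_i\big).$$
If this would raise the sum of $W$ over the level above $C\Lambda$, set $W_i'=W_i$ instead. With $\rho_i'$ computed from the new values, set
$$v=\tilde v-\bar\mu^{-1}\big[\rho_i(\nabla\ell_i(x_i')-\nabla\ell_i(x_i))+(\rho_i'-\rho_i)_+(\nabla\ell_i(x_i')-p_i)\big].$$
Adopt the new values and rebuild $P_i$.

Given $R_0\ge\|w_0-w^\star\|$, the first stage uses $v=x_i=w_0$, $A_i^{\rm old}=\bar A$ and $\omega=\omega_1:=2(3+n\bar A)LR_0^2$. Each later stage takes the output of the previous one and halves $\omega$.

## 4 Theoretical Analysis

Let $D_i(x,y)=\ell_i(x)-\ell_i(y)-\langle\nabla\ell_i(y),x-y\rangle$ and $\operatorname{kl}(\xi,W)=\xi\ln(\xi/W)-\xi+W$. The *uncovered weight* of sample $i$ is $\xi_i=(\lambda_i^\star-r_iA_i^{\rm old}/32)_+$. We use a potential whose terms are all nonnegative:
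$$\begin{aligned}\Phi={}&\frac{\bar\mu}2\Big(\|v-w^\star\|^2+\sum_k\|u_k-w^\star\|^2\Big)\\&+\sum_i\Big[\lambda_i^\star D_i(x_i,w^\star)+\frac\mu{2n}\|x_i-w^\star\|^2+\rho_iD_i(w^\star,x_i)+\nu_i\operatorname{kl}(\xi_i,W_i)\Big].\end{aligned}$$
The error after Line 3 is measured by
$$\mathcal E=\frac\mu2\|\tilde v-w^\star\|^2+\sum_i\Big[\lambda_i^\star D_i(x_i,w^\star)+\frac\mu{2n}\|x_i-w^\star\|^2\Big].$$
Call the state *full* if the sum of $W$ over some level exceeds $C\Lambda-1$. We first analyze one step.

**Lemma 1.** *Suppose Assumption 1 holds. Each refresh of level $k$ lowers $\Phi$ by at least $\omega/(4r_k)$. If $\Phi$ and $\Phi^+$ are the values before Line 3 and after Line 4, then, conditionally on the past,*
$$\frac{\mathbb E\Phi^+-\Phi}h\le-\mathcal E-\frac{\gamma\omega}{64}\sum_i\lambda_i^\star\chi(\lambda_i/a)+\frac\omega{64}+\bar\kappa\omega\,\mathbf 1\{\text{full}\}.$$

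Summing this inequality controls one stage. The definition of $Q_\sigma$ then ensures that the next stage starts with little uncovered weight.

**Lemma 2.** *If a stage starts with $\mathbb E\Phi\le\omega$, then its output has $\mathbb E\mathcal E\le3\omega/32$, level $k$ is refreshed at most $12r_k$ times in expectation, and the next stage starts with $\mathbb E\Phi\le\omega/2$.*

**Theorem 1.** *Suppose Assumption 1 holds and $\epsilon\in(0,1)$. After $\lceil\log_2(\omega_1/(\epsilon\mu R_0^2))\rceil$ stages, RASP returns $v$ with $\mathbb E\|v-w^\star\|^2\le\epsilon R_0^2$. The expected number of queries is*
$$O\big(Q_\sigma\,\Lambda^2\ln(3n\kappa/\epsilon)\big).$$
*With a further factor $O(\Lambda^2)$, RASP can be run as a queue algorithm.*

**Corollary 1.** *Another $n$ queries give $w$ with $\mathbb EF(w)-F(w^\star)\le\epsilon LR_0^2/2$.*

**Remark 1.** We count queries, not running time. Line 3 is a convex-concave problem on stored data, and we assume that it is solved exactly. The $\Omega(1/\sqrt\epsilon)$ bound of [16], cited in [8], charges for the matrix-vector products inside such a problem, so it does not conflict with Theorem 1.

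## 5 Lower Bounds

A *queue algorithm* keeps the $n$ samples in an ordered list. At each step it queries the first sample at any point and then reinserts that sample anywhere in the list, including the front. Both choices may depend on the whole history and on random bits. Memory and computation are unlimited.

This class contains every index sequence drawn in advance, and hence the methods of [8, 12, 13, 14, 15]. It contains importance sampling in which a sample's priority changes when that sample is visited. One pass can reorder the whole list, so at twice the cost the class also contains every method that plans each block of $n$ indices at the start of the block. What a queue algorithm cannot do is promote a sample immediately because of what it learned from other samples.

An algorithm *succeeds* if its output satisfies $\mathbb E\|\hat w-w^\star\|^2\le10^{-3}R_0^2$ on every instance of Assumption 1, in every dimension, with $g=\frac\mu2\|\cdot\|^2$ and $\|w^\star\|\le R_0$.

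**Theorem 2.** *Fix $\sigma$, $\kappa\ge1$ and $j,N\in[n]$. The worst-case expected number of queries of a successful randomized algorithm is*

*(a) $\Omega(nT_0)$ in all cases;*

*(b) $\Omega(N\min\{T_{j,N},\sqrt j\}/\Lambda)$ for a queue algorithm;*

*(c) $\Omega(n\min\{T_{j,N},\sqrt j\}/\Lambda)$ if the index sequence is drawn in advance.*

**Corollary 2.** *For every spectrum, successful queue algorithms need $\Omega(Q_\sigma/\Lambda)$ queries when $\kappa\le n$, and all successful algorithms need $\Omega(Q_\sigma)$ queries when $\kappa\ge n^2$.*

The first regime contains the common choice $\mu=L/n$. In that case the three risks tested in [8] have three different complexities among queue algorithms. They are $\widetilde\Theta(n)$ for the ESRM, $\widetilde\Theta(n^{15/14})$ for the extremile of order $2.5$, and $\widetilde\Theta(n^{5/4})$ for CVaR at level $1/2$.

## 6 Conclusion

Rank-adaptive sampling minimizes every spectral risk at a linear rate, at a cost given by the explicit formula (1). Two gaps remain. For $n<\kappa<n^2$, our bounds do not match for all spectra. Also, the second term of (1) is proved necessary only for queue algorithms, and we do not know whether unrestricted sampling can remove it. We report no experiments, and a cheap implementation of the minimax step is left for future work.

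## Appendix A: Proofs

### A.1 The upper bound

We begin with a lemma about the weights. Let
$$E(c)=\sum_i(\sigma_i-c)_+=\max\Big\{0,\ \max_{j\in[n]}j(\alpha_j-c)\Big\}.$$
Every $\lambda\in\Pi_\sigma$ satisfies $\sum_i(\lambda_i-c)_+\le E(c)$, by convexity. It also has fewer than $N$ entries below $\beta_N$, because any $N$ of its entries sum to at least $N\beta_N$. Note that $\alpha_j$ is nonincreasing and $j\alpha_j$ is nondecreasing. Call level $k$ *regular* if $E(\tau_k\beta_{N_k})\le\tau_k^3/\kappa$.

**Lemma 3.** *We have $E(4\tau_K^2/\kappa)\le8\tau_K^3/\kappa$. Moreover, there are $a>0$ and $\gamma\ge0$ such that*

*(i) $\gamma\sum_i\lambda_i\mathbf 1\{\lambda_i<a\}\le1$ for all $\lambda\in\Pi_\sigma$;*

*(ii) every irregular level $k$ has $E(\tau_ka)\le\tau_k^3/\kappa$ and $\gamma\ge\kappa/(32\tau_k^3)$.*

*Proof.* Let $t=T_0+1\le2\tau_K$. Then $\alpha_t<t^2/\kappa$, so $E(4\tau_K^2/\kappa)\le E(\alpha_t)\le t\alpha_t\le8\tau_K^3/\kappa$.

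If all levels are regular, take $a=1$ and $\gamma=0$. Otherwise let $N$ and $\tau$ belong to the last irregular level. Since $E(c)\le1$ for $c\ge0$, we have $\tau^3<\kappa$. Hence there is a smallest $j\in[n]$ with $\kappa j\alpha_j>\tau^3$. Take
$$a=\alpha_j/\tau,\qquad\gamma=\kappa/(32\tau^3).$$
Minimality of $j$ gives $E(\alpha_j)\le\tau^3/\kappa$. This proves (ii), since irregular levels have $\tau_k\ge\tau$.

Irregularity now forces $\alpha_j>\tau\beta_N$. But $T_{j,N}\le\tau$ by (1), so $N/j\le\tau$. Therefore $Na\le j\alpha_j\le8\tau^3/\kappa$. The last step uses $j\alpha_j\le2(j-1)\alpha_{j-1}$ if $j\ge2$, and $\alpha_1\le t\alpha_t$ if $j=1$.

For (i), it remains to show that at most $4N$ entries of $\lambda$ are below $a$. If the level is $K$, then $n\le4N$. Otherwise the next level is regular, with parameters $2N$ and $\tau/2$. Thus $j(\alpha_j-\tau\beta_{2N}/2)\le\tau^3/(8\kappa)<j\alpha_j/8$, which gives $a\le\beta_{2N}$. ∎

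**Proof of Lemma 1.** A refresh changes only the first line of $\Phi$, and lowers it by $\frac{\bar\mu}4\|v-u_k\|^2\ge\omega/(4r_k)$.

For Lines 3 and 4, let $m_i^\star$ be the tangent of $\ell_i$ at $w^\star$, and let $q_i(w)=P_i(\tilde v)+\langle p_i,w-\tilde v\rangle$. Then $q_i\le P_i\le f_i\le\ell_i$. Write $\chi_i=\chi(\lambda_i/W_i)$.

*Step 1: the minimax step.* Since $-\sum_i\lambda_i^\star\nabla\ell_i(w^\star)\in\partial g(w^\star)$ and $\partial g$ is strongly monotone,
$$\frac{\bar\mu}h\langle v-\tilde v,w^\star-\tilde v\rangle\le\sum_i\lambda_i\big(q_i(w^\star)-P_i(\tilde v)\big)+\sum_i\lambda_i^\star\big(m_i^\star(\tilde v)-\ell_i(w^\star)\big)-\mu\|\tilde v-w^\star\|^2.$$
Optimality of $\lambda^\star$ gives $\sum_i(\lambda_i-\lambda_i^\star)\ell_i(w^\star)\le0$. Optimality of $\lambda$ gives $\sum_i(\lambda_i^\star-\lambda_i)(P_i(\tilde v)+B_i'(\lambda_i))\le0$. Hence the change of $\Phi$ in Line 3, divided by $h$, is at most
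$$\begin{aligned}&\sum_i\big[(\lambda_i-\lambda_i^\star)B_i'(\lambda_i)-\lambda_i(\ell_i-q_i)(w^\star)-\lambda_i^\star(P_i-m_i^\star)(\tilde v)\big]\\&\quad-\mu\|\tilde v-w^\star\|^2-\frac{\bar\mu}{2h}\|\tilde v-v\|^2.\end{aligned}\tag{3}$$

*Step 2: the gradient correction.* Suppose $i$ is selected, and drop the index. We have $-1/32\le\ln(W'/W)\le1/64$. The weight $W$ increases only if $\lambda>W/4$, so $W\le5$ always. The product $\theta W$ is increasing in $W$, and when $W$ increases, $4(\theta'W'-\theta W)\le\theta W/8\le\theta\lambda/2$. Consequently
$$(\rho'-\rho)_+\le\theta\lambda,\qquad\theta\max\{\rho,\rho'\}\le6/\bar\kappa=\bar\mu/(2L).\tag{4}$$

Let $m$ and $m'$ be the tangents of $\ell$ at $x$ and $x'$. Then $\nabla m'=\nabla f(\tilde v)$. Also $m'(\tilde v)\ge f(\tilde v)$, because $\ell(x')=(1-\theta)m'(x)+\theta m'(\tilde v)$. For $\varphi\in\{m,q\}$, put $G_\varphi=(f-\varphi)(\tilde v)$. The function $f-\varphi$ is nonnegative and $\theta L$-smooth, so
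$$(m'-\varphi)(\tilde v)\ge G_\varphi\ge e,\qquad\|\nabla(m'-\varphi)\|^2\le2\theta LG_\varphi.$$

Set $c_m=\rho$, $c_q=(\rho'-\rho)_+$ and $\zeta=\sum_\varphi c_\varphi\nabla(m'-\varphi)$, so the new iterate is $\tilde v-\zeta/\bar\mu$. By Cauchy–Schwarz and (4), $\|\zeta\|^2/(2\bar\mu)\le\frac12\sum_\varphi c_\varphi G_\varphi$. The term $\frac{\bar\mu}2\|v-w^\star\|^2$ therefore changes by
$$\langle\zeta,w^\star-\tilde v\rangle+\frac{\|\zeta\|^2}{2\bar\mu}\le\sum_\varphi c_\varphi(m'-\varphi)(w^\star)-\frac{\rho e}2.$$
The sum on the right equals $\rho D(w^\star,x)+c_q(\ell-q)(w^\star)-\max\{\rho,\rho'\}D(w^\star,x')$. So $\frac{\bar\mu}2\|v-w^\star\|^2+\rho D(w^\star,x)$ changes by at most
$$\theta\lambda(\ell-q)(w^\star)-\rho e/2.\tag{5}$$

*Step 3: the remaining terms.* By the definition of $f$ and convexity of the squared norm, $\lambda^\star D(x,w^\star)+\frac\mu{2n}\|x-w^\star\|^2$ changes by at most
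$$\theta\lambda^\star\big[(f-m^\star)(\tilde v)-D(x,w^\star)\big]+\frac{\theta\mu}{2n}\big(\|\tilde v-w^\star\|^2-\|x-w^\star\|^2\big).\tag{6}$$
If the update of $W$ is accepted, then $\nu\operatorname{kl}(\xi,W)$ changes by
$$\theta(\tilde W-\xi)(e-b\chi),\tag{7}$$
where $\tilde W\in[W/2,2W]$ is the logarithmic mean of $W$ and $W'$. If the update is refused, then the state is full and $0<e-b\chi\le b$. The change is then zero, which is at most (7) with $\tilde W=W$, plus $\theta\xi b$.

*Step 4: summation.* Weight (5)–(7) by the probabilities $h/\theta_i$, sum over $i$, divide by $h$, and add (3). Refused updates contribute at most $\bar\kappa\omega\mathbf 1\{\text{full}\}$. Apart from this, the total is at most
$$-\mathcal E-\frac{\bar\mu}{2h}\|\tilde v-v\|^2+\sum_i\Big[\lambda_i^\star(f_i-P_i)(\tilde v)+(\lambda_i-\lambda_i^\star)B_i'(\lambda_i)+(\tilde W_i-\xi_i)(e_i-b_i\chi_i)-\frac{\rho_ie_i}{2\theta_i}\Big].$$
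Since $\|v-u_i\|\le\delta_i$ and $\theta_iL\delta_i^2\le b_i/2$,
$$(f_i-P_i)(\tilde v)\le\tfrac{\theta_iL}2\|\tilde v-u_i\|^2\le b_i/2+L\|\tilde v-v\|^2.$$
Hence $(f_i-P_i)(\tilde v)\le e_i+L\|\tilde v-v\|^2$, and the last term is absorbed because $L\le\bar\mu/(2h)$.

The terms containing $e_i$ or $b_i\chi_i$ now add up to
$$b_i\chi_i\big(\lambda_i-\tilde W_i+\xi_i-\lambda_i^\star\big)+e_i\Big(\lambda_i^\star-\xi_i+\tilde W_i-\frac{\rho_i}{2\theta_i}\Big).$$
The first product is nonpositive, because $\xi_i\le\lambda_i^\star$ and $\chi_i>0$ implies $\lambda_i<W_i/2$. The second is nonpositive, because $\rho_i/(2\theta_i)\ge r_iA_i^{\rm old}/32+2W_i$. What is left of the sum is $\frac{\gamma\omega}{64}\sum_i(\lambda_i-\lambda_i^\star)\chi(\lambda_i/a)$, and Lemma 3(i) completes the proof. ∎

**Proof of Lemma 2.** For the analysis, continue the stage for all $64/h$ steps. The time $J$ is independent of this process.

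*Step 1: full states are rare.* Let $X$ be the sum of $W$ over level $k$, and put $\eta=\theta_ir_k/32$. A selected sample has $|W_i'-W_i|\le1$. If $\lambda_i\le W_i/4$, then $W_i'-W_i\le-\eta W_i/4$. Otherwise $W_i'-W_i\le4\eta\lambda_i$. In both cases $\exp(W_i'-W_i)-1\le\eta(9\lambda_i-W_i/8)$. The expected change of $\exp X$ in one step is thus at most
$$\frac{hr_k}{32}\Big(9-\frac X8\Big)\exp X\le\frac{hr_k}{32}\big(10\exp(80)-\exp X\big).$$
So $\mathbb E\exp X\le10\exp(80)$ at every step. For large $C$, Markov's inequality gives $\Pr(\text{full})\le1/(64\bar\kappa)$.

*Step 2: telescoping.* Let $M_k$ be the number of refreshes of level $k$. Summing Lemma 1 gives $\mathbb E\Phi\le3\omega$ at every step, and
$$\mathbb E\Big[h\sum_t\mathcal E_t+\frac{\gamma\omega h}{64}\sum_{t,i}\lambda_i^\star\chi(\lambda_{t,i}/a)+\sum_k\frac{\omega M_k}{4r_k}\Big]\le3\omega.\tag{8}$$
The first two claims follow. We also obtain $\mathbb E\sum_iA_iD_i(w^\star,x_i)\le3\omega$ for the output.

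*Step 3: the accumulated weights.* Call $i$ *$c$-light* if $\lambda_{t,i}<c$ in more than $1/h$ of the first $2/h$ steps. Among those first steps, consider the ones with $\lambda_{t,i}\ge c$. Let $Y$ be $h$ times their number, and let $Y'$ be the sum of $\theta_i$ over those in which $i$ is selected.

Since $r_K\theta_i\le1$ and $1-\exp(-s)\ge0.6s$ on $[0,1]$, the process $\exp(r_K(0.6Y-Y'))$ is a supermartingale. Thus $\Pr(Y\ge1,\ Y'<1/2)\le\exp(-r_K/10)$. A union bound shows that, with probability at least $1-1/\kappa$,
$$A_i\ge\min\{\bar A,\ c/4\}\quad\text{for all }c\in\{a/4,\beta_{N_1},\dots,\beta_{N_K}\}\text{ and all $i$ that are not $c$-light}.$$

Fewer than $2N$ samples are $\beta_N$-light, and none is $\beta_1$-light. A sample of level $k\ge2$ has rank at least $2N_k$. On the event above, every sample placed in level $k$ of the next stage therefore has $A_i\ge\min\{\bar A,\beta_{N_k}/4\}$. For large $C$, it follows that
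$$r_kA_i/32\ge\min\{4\tau_K^2/\kappa,\ \tau_k\beta_{N_k}\}.$$
Unless $i$ is $(a/4)$-light, the same bound holds with $a$ in place of $\beta_{N_k}$.

*Step 4: the next potential.* If $\gamma>0$, then (8) shows that the $(a/4)$-light samples have expected total $\lambda^\star$-weight at most $192/\gamma$. Apply Step 3 with $\beta_{N_k}$ on regular levels and with $a$ on irregular levels. By Lemma 3, the new uncovered weights satisfy
$$\mathbb E\sum_{i\in\text{level }k}\xi_i=O(\tau_k^3/\kappa)\qquad\text{for every }k,\tag{9}$$
with a constant independent of $C$.

At the start of a stage, $\operatorname{kl}(\xi_i,W_i)\le\xi_i\ln(n\bar\kappa)+1/(n\bar\kappa)$. Also $K=O(\Lambda)$ and $\nu_k=O(\kappa\omega/(C^3\Lambda^2\tau_k^3))$. So (9) gives $\mathbb E\sum_i\nu_i\operatorname{kl}(\xi_i,W_i)=O(\omega/C^3)\le\omega/8$.

Finally, the initial weights satisfy $4\theta_iW_iD_i(w^\star,x_i)\le\frac\mu{2n}\|x_i-w^\star\|^2$. Hence the next stage starts with
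$$\mathbb E\Phi\le2\,\mathbb E\mathcal E+\frac1{16}\mathbb E\sum_iA_iD_i(w^\star,x_i)+\frac\omega8.\tag{10}$$
By Step 2, this is at most $\omega/2$. ∎

**Proof of Theorem 1.** In the first stage $A_i^{\rm old}=\bar A$, so (9) follows from the first claim of Lemma 3. The computation behind (10) gives $\Phi\le(3+n\bar A)LR_0^2+\omega_1/8\le\omega_1$. Lemma 2 then yields the accuracy bound by induction. The number of stages is $O(\ln(3n\kappa/\epsilon))$.

Level $k$ has at most $2N_k$ samples, and $\sqrt{n\kappa}\le2nT_0\le2Q_\sigma$. By Cauchy–Schwarz, at all times
$$\sum_i\frac1{\theta_i}\le\sum_k\Big(2N_kr_k+\sqrt{2N_k\bar\kappa C\Lambda}\Big)=O(\Lambda^2Q_\sigma).\tag{11}$$
So Line 4 uses $O(\Lambda^2Q_\sigma)$ expected queries per stage. Refreshes use $O(\sum_kN_kr_k)=O(\Lambda^2Q_\sigma)$, and Line 1 uses $2n$.

For the queue version, give sample $i$ an independent exponential alarm of rate $1/\theta_i$ at each visit, and sort the list by alarm time. Within a stage, $\theta_i$ changes only when $i$ is visited. By memorylessness, the head of the list is $i$ with probability proportional to $1/\theta_i$. Line 4 takes the head with probability $h\sum_i1/\theta_i$, and Line 1 resets all alarms in one pass. To refresh level $k$, take heads until every member of that level has appeared. By (11) and the coupon collector bound, this takes $O(\Lambda^3Q_\sigma/r_k)$ expected visits. A stage thus costs $O(\Lambda^4Q_\sigma)$. ∎

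**Proof of Corollary 1.** Let $\tilde F$ be $F$ with each loss replaced by its tangent at $v$. Then $\tilde F\le F\le\tilde F+\frac L2\|\cdot-v\|^2$. The minimizer $w$ of the right side satisfies $F(w)\le F(w^\star)+\frac L2\|w^\star-v\|^2$. ∎

### A.2 The lower bounds

After rescaling, assume $\mu=1/100$, $L=\kappa/100$ and $R_0=5$. It suffices to give a random instance such that, with probability at least $0.4$, we have $\|w^\star\|\le5$ and the algorithm either exceeds the claimed budget or has $\|\hat w-w^\star\|^2\ge1/5$. Indeed, a successful algorithm errs by that much with probability at most $1/8$. We use three tools.

*Weights.* Suppose $x\in\mathbb R^n$ is supported on $[N]$ and $|Z|\le j$. Then
$$\sum_i\sigma_ix_{[i]}\ge\alpha_j\sum_{i\in Z}(x_i)_+-\beta_N\sum_i(-x_i)_+.\tag{12}$$
To see this, note that one permutation sorts both $x_+$ and $x-x_+$, so their risks add. Averaging the $j$ largest entries of $\sigma$, or its $N$ smallest, gives a point of $\Pi_\sigma$. Permutations of these two points give the two terms.

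*Envelopes.* For a compact convex set $\mathcal X$ and a convex function $\phi$, let $\hat\phi(w)=\min_{w'\in\mathcal X}\{\phi(w')+\frac L4\|w-w'\|^2\}$. We call the minimizer the *proximal point*. The function $\hat\phi$ is convex and $L/2$-smooth, with gradient $\frac L2(w-w')$. The following facts are immediate from the definition.

- (E1) $\hat\phi\le\phi$ on $\mathcal X$.
- (E2) If $\phi\ge\psi$ on $\mathcal X$ and $\psi$ is globally $G$-Lipschitz, then $\hat\phi\ge\psi-G^2/L$ everywhere.
- (E3) If $\phi_0\le\phi$, with equality at the proximal point of $\phi_0$ for $w$, then $\hat\phi_0$ and $\hat\phi$ have the same value and gradient at $w$.

*Hidden directions.* For even $T$, let $u_1,\dots,u_T$ be independent random sign vectors of unit length on disjoint blocks of coordinates. Put $y_0=1$, $y_t(w)=\sqrt T\langle u_t,w\rangle$ and $\Delta=1/(100T)$. A point of norm at most $5$ that is independent of $u_t$ has $|y_t|\le\Delta$ except with exponentially small probability, by Hoeffding's inequality. Blocks of polynomial size make these failures negligible in all union bounds below.

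Both main instances will satisfy
$$R_\sigma(w)\ge0.94-y_t(w)\quad\text{for all $w$ and }0\le t<T,\qquad\min F\le0.05.\tag{13}$$
The case $t=0$ gives $\|w^\star\|^2\le22$, and the other cases give $y_t(w^\star)\ge0.89$. Suppose the output is computed without using $u_t$ for any $t\ge T/2$. Its projection onto the ball of radius $5$ then has $|y_t|\le\Delta$ for those $t$, with high probability. Hence $\|\hat w-w^\star\|^2\ge1/5$.

**Proof of Theorem 2(a).** First let one uniformly random loss be $\mu(2\pm w)/\sigma_n$ on $\mathbb R$, with a random sign, and let the others be zero. Then $w^\star=\mp1$, and $n/10$ queries miss this loss with probability at least $0.9$. This proves the bound $\Omega(n)$.

Now let $T$ be the largest even integer at most $T_0/100$. We may assume $T\ge100$. Let $\mathcal X$ be the unit ball, draw $i_1,\dots,i_T$ independently and uniformly from $[n]$, and set
$$\phi_i=\alpha_T^{-1}\sum_{t:\,i_t=i}(y_{t-1}-y_t-2\Delta)_+,\qquad\ell_i=\hat\phi_i\ge0.$$
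If $\phi_i$ has $n_i$ terms, it is $2\sqrt{Tn_i}/\alpha_T$-Lipschitz. By (12) and (E2),
$$R_\sigma\ge\sum_t(y_{t-1}-y_t-2\Delta)_+-\frac{4T^2}{\alpha_TL}.$$
The last term is at most $0.04$, since $\kappa\alpha_T\ge T_0^2$. Also $F(\sum_tu_t/\sqrt T)=\mu/2$. So (13) holds.

Consider a modified oracle with a counter $s$, initially zero. On a query to sample $i$, it increases $s$ as long as $i_{s+1}=i$. It then answers using only the terms $t\le s$ of $\phi_i$. The omitted terms have $t\ge s+2$, so they involve only directions that have not yet been used. With high probability they vanish at every proximal point, and by (E3) the modified and true oracles agree.

The modified answers reveal nothing about $i_{s+1}$ except the indices already ruled out. Given the past, each increase of $s$ therefore takes at least $(n-1)/2$ further queries with probability at least $1/2$. By Hoeffding's inequality, reaching $s=T/2$ takes at least $nT/32$ queries with probability at least $0.9$. ∎

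**Proof of Theorem 2(b).** Let $T$ be the largest even integer at most $\min\{T_{j,N},\sqrt j\}/(C\Lambda)$. If $T<4$, part (a) suffices. Otherwise put
$$\Gamma=20\Lambda,\qquad m=\frac j{2T},\qquad M=\frac{4\Gamma}{m\alpha_j},\qquad\eta=\frac{2000j}N+\frac\Gamma m.$$
For large $C$, the four upper bounds on $T$ give
$$\frac{MT}L\le\Delta,\qquad\frac{18T^3+2M}L\le0.01,\qquad\beta_NMj\le0.01,\qquad\eta\le\frac\Delta{10}.\tag{14}$$
We repeatedly use the Chernoff bound $\Pr(X>2\mathbb EX+\Gamma)\le\exp(-\Gamma)$ for sums of independent $[0,1]$-valued variables. It is applied $O(n^3)$ times, so the total failure probability is negligible.

*Step 1: the instance.* Independently for each $t\le T$, put each $i\in[N]$ into a *pool* $U_t$ with probability $1000m/N$. Put each member of $U_t$ into a *group* $V_t$ with probability $1/1000$. Let $Z=\bigcup_tV_t$. With high probability:

- $m/2\le|V_t|\le2m$ for all $t$, so $|Z|\le j$;
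- each sample lies in at most $2\Gamma$ groups;
- $|Z\cap U_t|\le(2+\eta)m$ for all $t$.

Write $w=(z/\sqrt j,\ \bar w)$, where $z\in\mathbb R^N$ and $\bar w$ holds the hidden directions. Let
$$\mathcal X=\{w:\ z\in[0,1]^N,\ \|z\|_1\le j,\ \|\bar w\|\le1\}.$$
Write $z(U)=\sum_{i\in U}z_i$, and let $\operatorname{top}_t(z)$ be the largest $z(U)$ over subsets $U\subseteq U_t$ with $|U|\le m/100$. Define
$$S_t=\sum_{s\le t}\Big(\frac{z(V_s)}{|V_s|}-y_s-2\Delta\Big),\qquad H_t=S_{t-1}+\frac2m\Big(\operatorname{top}_t(z)+\frac{z(U_t)}{500}\Big),$$
$$H=\max_{t\le T}H_t,\qquad\phi_i=M\max\Big\{0,\ \max_{t:\,i\in V_t}(y_{t-1}-\Delta)\Big\}.$$
Set $x_i=\hat\phi_i-Mz_i$ for $i\le N$, and $x_i=0$ otherwise. The losses are $\ell_i=\hat H+x_i$. They are convex and $L$-smooth.

Informally, a large $y_{t-1}$ forces $z$ to be large on $V_t$, and this forces $y_t$ to be large. The piece $H_t$ hides the second effect until a constant fraction of $V_t$ is known.

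*Step 2: proof of (13).* For $i\in V_s$, (E2) and (14) give $x_i\ge M(y_{s-1}-2\Delta-z_i)$. Also $x_i\ge-Mz_i$ for all $i\le N$. Since each sample lies in at most $2\Gamma$ groups and $\alpha_j/(2\Gamma)\ge1/(M|V_s|)$, inequality (12) yields, for $0\le t<T$,
$$R_\sigma\ge\hat H+\sum_{s\le t}\Big(y_{s-1}-2\Delta-\frac{z(V_s)}{|V_s|}\Big)-\beta_NM\|z\|_1.\tag{15}$$

On $\mathcal X$ we have $H\ge H_{t+1}\ge S_t+\beta_NM\|z\|_1-0.01$. As functions of $w$, the term $S_t$ is $3T^{3/2}$-Lipschitz, and $\beta_NM\|z\|_1$ has Lipschitz constant $\beta_NM\sqrt{jN}\le\sqrt M$. By (E2) and (14), $\hat H\ge S_t+\beta_NM\|z\|_1-0.02$ everywhere. Substituting into (15), the sums telescope to $R_\sigma\ge1-y_t-4T\Delta-0.02=0.94-y_t$.

At the point of $\mathcal X$ with $z=\mathbf 1_Z$ and $\bar w=\sum_tu_t/\sqrt T$, (E1) gives $x_i\le0$ and $\hat H\le0.03$. Also $g\le0.01$ there. This proves (13).

*Step 3: slow progress.* Split the run into phases $t=1,\dots,T/2$ of $q=\lceil N/1000\rceil$ queries each. In phase $t$, a modified oracle keeps only the pieces with index $s\le t$ in $H$ and in $\phi_i$. Run the algorithm against this oracle.

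Let $I_t$ be the first $q$ samples of the list at the start of phase $t$. Unvisited samples keep their relative order, so every query of the phase goes to $I_t$. The set $I_t$ is independent of $(U_t,V_t)$, and $|I_t\cap[N]|\le N/400$. Hence $|V_t\cap I_t|\le m/100$ with high probability.

Condition on the algorithm's random bits, on $(U_s,V_s,u_s)_{s<t}$, on $U_t$ and on $V_t\cap I_t$. This fixes all queries and proximal points through phase $t$. With high probability, each proximal point of the phase then satisfies
$$z(V_t\setminus I_t)\le\frac{z(U_t)}{500}+\Gamma,\qquad z(U_s)\le\eta m\quad(s>t),\qquad|y_s|\le\Delta\quad(s\ge t).$$

At such a point, the omitted pieces of $\phi_i$ are nonpositive. Since $z(V_t\cap I_t)\le\operatorname{top}_t(z)$, we also have $S_t\le H_t+2\eta-\Delta$. For $s>t$, we have $S_s\le S_{s-1}$ and $H_s\le S_{s-1}+3\eta$. Therefore
$$H_s\le H_t+5\eta-\Delta\le H_t\qquad\text{for all }s>t.$$
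By (E3), the modified and true oracles agree on all $qT/2=\Omega(NT)$ queries. The modified answers do not use $u_t$ for any $t\ge T/2$, which proves the claim. ∎

**Proof of Theorem 2(c).** Relabel the samples of the same instance by a uniformly random permutation. Use phases of $\lceil n/1000\rceil$ queries, and let $I_t$ be the set of samples scheduled in phase $t$. The Chernoff bound also holds for sampling without replacement, so $|I_t\cap[N]|\le N/400$ with high probability. Given the permutation, Step 3 applies unchanged. ∎

**Proof of Corollary 2.** Let $\kappa\le n$. By Theorem 2(a) and (b), we need only handle pairs with $T:=T_{j,N}>\sqrt j$. Here $T^3\le\kappa\le n$. Take $j'=\lceil T^2\rceil$, so that $j\le j'\le\min\{n,2T^2\}$. Then
$$\kappa j'\alpha_{j'}\ge T^3,\qquad n/j'\ge T/2,\qquad\alpha_{j'}/\beta_n=n\alpha_{j'}\ge T/2.$$
Part (b) for the pair $(j',n)$ gives $\Omega(nT/\Lambda)$.

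Now let $\kappa\ge n^2$ and $t=T_0+1$, so $t^2>\kappa\alpha_t\ge n$. If $j\ge t$, then $T_{j,N}\le n/j<t$. If $j<t$, then $T_{j,N}^3\le\kappa t\alpha_t<t^3$. Hence $Q_\sigma\le2nT_0$, and part (a) applies. ∎

## Appendix B: Examples

We evaluate (1). Constants may depend on the fixed parameter of the risk.

**Average top-$k$.** Every spectrum has $\alpha_T\le1/\min\{T,n\}$, which gives $Q_\sigma\le n\kappa^{1/3}+\sqrt{n\kappa}$. For the top-$k$ average, equality holds in the first bound once $T\ge k$. So if $k\le\kappa^{1/3}$, then $nT_0\asymp n\kappa^{1/3}+\sqrt{n\kappa}$.

The remaining risks all have $\alpha_j\asymp1/n$, so $nT_0\asymp n+\sqrt{n\kappa}$. With $x=N/n$, they also satisfy $T_{j,N}^4\le\kappa\alpha_jN\lesssim\kappa x$. By the proof of Corollary 2, we may assume $\kappa\le n^2$.

**ESRM.** The ratio $\sigma_n/\sigma_1$ is bounded, so $T_{j,N}=O(1)$.

**CVaR.** Here $\beta_N=0$ for some $N\asymp n$. The choice $j\asymp n\kappa^{-1/4}$ attains $T_{j,N}\asymp\kappa^{1/4}$. It has $\sqrt j\gtrsim T_{j,N}$ when $\kappa\le n^{4/3}$.

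**Extremiles.** For $\sigma_i=(i/n)^s-((i-1)/n)^s$ with $s\ge1$, we have $\beta_N=x^{s-1}/n$. Thus
$$N\,T_{j,N}\lesssim n\min\{\kappa^{1/4}x^{5/4},\ x^{2-s}\}.$$
For $s\le2$, this is $O(n)$. For $s>2$, its maximum is of order $n\kappa^{(s-2)/(4s-3)}$, attained at $x=\kappa^{-1/(4s-3)}$ and $j\asymp nx^s$.

This maximum exceeds $\sqrt{n\kappa}$ only if $n\gtrsim\kappa^{(2s+1)/(4s-3)}$. The condition $\sqrt j\gtrsim T_{j,N}$ holds if $n\gtrsim\kappa^{(3s-2)/(4s-3)}$. For $s\le3$, the first condition implies the second, so the bounds match for all $\kappa$.

Finally, take $s=2$ and $\kappa\le n$. The choices $N\asymp n\kappa^{-1/5}$ and $j\asymp n\kappa^{-2/5}$ in Theorem 2(c) give $\Omega(n\kappa^{1/5}/\Lambda)$ for every order fixed in advance, while $Q_\sigma=O(n)$.
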